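# Exact ℓ₁ Regression and Linear Programming at $d^\epsilon$ Operations per Entry

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that for every fixed $\epsilon>0$, an ℓ₁ regression problem with $d$ unknowns and $M$ nonzero entries can be solved exactly in $O(Md^{\epsilon})+2^{O(d^{1+\epsilon})}$ expected arithmetic operations. The bound does not depend on the magnitudes of the entries, and it also holds for linear and convex quadratic programming. For dense input with $n$ rows, the coefficient of $n$ is $d^{1+\epsilon}$, within a factor $d^\epsilon$ of the cost of reading a row. The coefficient is $3^{d^2}$ in the ℓ₁ algorithm of Megiddo and Tamir, and for linear programming it has been $d^2$ since 1988. The main tool is an algorithm that locates many points among $N$ hyperplanes in amortized time $O(d^{1+\epsilon}\log N)$ per point. It combines a conditioning procedure that uses few comparisons with rectangular matrix multiplication.

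## 1 Introduction

We consider the problem

$$\text{minimize }\ \varphi(x)+\|Ax-b\|_1\quad\text{subject to }\ Cx\le f,\tag{1}$$

where $x$ is a $d$-vector and $\varphi$ is a convex quadratic function, possibly linear or zero. The matrices $[A\ b]$ and $[C\ f]$ together have $n$ rows and $M$ nonzero entries, and each row is given as a nonempty list of its nonzero entries. Problem (1) includes ℓ₁ regression, quantile regression, linear programming, support vector machines, and the smallest enclosing ball.

For fixed $d$ these problems can be solved exactly in $O(n)$ time. Our question is how much work each row really requires. The answer is that, once $n$ is large enough, it requires little more than reading the row.

**Related work.** Exact linear-time algorithms for ℓ₁ regression are due to Zemel [Zem84] and to Megiddo and Tamir [MT93]. Clarkson [Cla05] took the $3^{d^2}$ factor of the latter as his starting point. He obtained polynomial dependence on $d$, with no dependence on bit complexity, by accepting an approximate answer. His conditioning and sampling method led to approximation algorithms whose leading term is nearly linear in $M$ [CW13, CP15], and to coresets of size linear in $d$ [RR26].

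Interior point methods reach high accuracy in time $\tilde O(nd)+d^{O(1)}$ [BLSS20, BLL+21]. The factors suppressed in those bounds depend on $n$, on the accuracy, and on the magnitudes of the entries.

For exact linear programming over the reals, Clarkson's algorithm of 1988 [Cla95] has leading term $O(d^2n)$. Later work reduced the additive term, first to a subexponential function of $d$ [Kal92, MSW96]. A recent preprint [SP26] gives a strongly polynomial bound, which is $O(d^2n+d^{50})$ in our notation. We know of no earlier improvement of the term $d^2n$.

**Linear groups.** If all residuals in a group of rows have the same sign on a region, then on that region the group can be replaced by its sum. Aggregation of this kind is used in [PK97, PK16]. We divide the rows into groups, and cover space by cones, so that on every cone all but a $d^{-c}$ fraction of the rows can be aggregated. Here $c$ is any desired constant. The construction follows the reweighting and test-set method for partition trees [Wel88, Mat92]. The new issue is how to assign a row to its group quickly.

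**Point location.** That assignment is a point location problem. The methods descending from [Mey84, Mei93] locate a point among $N$ hyperplanes in about $d^3\log N$ time [EHKS20]. Hopkins, Kane, Lovett, and Mahajan [HKLM20], building on [KLMZ17, KLM18], showed that $d^{1+o(1)}\log N$ linear tests suffice. Those tests are adaptive and cost $d$ operations each, so the total is still at least quadratic in $d$.

We use their strategy of examining a sample of the hyperplanes and inferring the signs of the rest. However, our dense linear tests come in only $O(\log N)$ blocks of $O(d)$ tests each. A block can be applied to many points at once by fast matrix multiplication. The result is Corollary 4.3.

**Conditioning.** To infer signs, each point needs a basis of hyperplanes that is well conditioned as seen from that point. Finding such a basis by elimination would be much too slow. Section 3 shows that $O(d^{1+\epsilon})$ operations on the point's own data suffice, because all of the linear algebra can be shared among points. This is the main technical step.

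**Detailed time bounds.** If row $i$ has $s_i$ nonzero entries, Theorem 5.3 solves (1) in expected time

$$O\Big(\log (d+2)\sum_i s_i^{1+\epsilon}\Big)+2^{O(d^{1+\epsilon})}.$$

The answer is always correct. The second term is exponential, and we have not been able to make it polynomial. For linear programming, the bound is therefore an improvement only when $n$ is at least exponential in $d$. The bound counts arithmetic operations, not bit operations, and the algorithm is not meant to be practical.

**Relation to small-$d$ LP.** As noted in [Cla05], sampling algorithms for linear programming rely on a small exact certificate, while the ℓ₁ coresets given there are only approximate. Our groups let us write a sum of absolute values as a maximum of much shorter sums. The number of these sums is bounded in terms of $d$ alone, so Clarkson's sampling algorithm can be applied to them, recursively.

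**Outline.** Section 2 explains how computation is shared among rows. Section 3 gives the conditioning procedure, Section 4 the point location algorithm, and Section 5 the algorithm for (1).

## 2 Shared Computation

We use the real RAM, with unit-cost arithmetic, comparisons, and random integers, and without a floor function. Logarithms appear only in the analysis. Throughout, $\epsilon\in(0,1]$ is fixed, and implied constants may depend on it.

We need two known algorithms.

**Theorem 2.1 ([LR83])** *There is an integer $c=c(\epsilon)$ such that an $s^c\times s$ matrix can be multiplied by an $s\times s$ matrix in $O(s^{c+1+\epsilon})$ arithmetic operations.*

By splitting into blocks, $n$ vectors can be multiplied by one $O(s)\times s$ matrix in $O(ns^{1+\epsilon})+s^{O(1)}$ time.

Let $H$ be a finite family of closed convex subsets of $\mathbb R^k$, let $\psi$ be a convex function on $\mathbb R^k$, and let $\Omega>0$. For $G\subseteq H$, let $\operatorname{opt}(G)$ be the point of $[-\Omega,\Omega]^k\cap\bigcap G$ that minimizes $(\psi(x),x)$ lexicographically, or "infeasible" if there is no such point. By Helly's theorem, this defines an LP-type problem of combinatorial dimension at most $k+1$; see [Ame94].

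**Theorem 2.2 ([Cla95, GW96])** *There is a Las Vegas algorithm that finds $\operatorname{opt}(H)$ in an expected $O(k\log (|H|+1))$ iterations. Each iteration needs $\operatorname{opt}(G)$ for one subfamily $G$ of size at most $6(k+1)^2$, the list of members of $H$ that miss that point, and $(k|H|)^{O(1)}$ further operations.*

As usual, we treat $\Omega$ as a symbol for a sufficiently large number. The points that arise will be affine functions of $\Omega$, and polynomials in $\Omega$ are compared by their leading coefficients.

A *procedure* for an $s$-vector $a$ is a randomized computation with two parts. The *private* part holds $a$ and numbers derived from it, and it has two kinds of steps:

- A *scalar step* is one arithmetic operation, or one three-way comparison, on private numbers and public constants.
- A *product* multiplies $a$ by a public $O(s)\times s$ matrix.

The *public* part makes all random choices, selects the next private step, and produces the output. It learns about $a$ only from the outcomes of comparisons.

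**Lemma 2.3** *Suppose every run of a procedure has at most $t$ scalar steps and $\ell$ products. Suppose also that each stretch of public computation takes expected time at most $W$ and leaves a state of size at most $W$. Then the procedure can be run on $n$ vectors in expected time*

$$O\big(n(t+\ell s^{1+\epsilon})\big)+3^t(t+\ell+1)\cdot O\big(W+s^{O(1)}\big).$$

*The result is a partition of the vectors into at most $3^t$ groups, each with a common output. The output for any one vector has the same distribution as in a separate run.*

**Proof:** Start with all vectors in one list. Perform each private step on every vector of the list, and each public computation once for the whole list. After a comparison, split the list by outcome, and continue separately on each nonempty part with a copy of the public state and fresh random choices.

The resulting tree has at most $3^t$ leaves, and at most $t+\ell$ private steps on each path. A scalar step costs $O(1)$ per vector, and products are done by Theorem 2.1. The random choices along any one vector's path are distributed as in a separate run. ∎

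## 3 Conditioning by Comparisons

In this section $p_1,\dots,p_m$ are public vectors with at most $m$ coordinates, spanning a space of dimension $r$. The weights $w_1,\dots,w_m$ are positive and private. Put $y_j=w_jp_j$.

Call a set $B$ of indices a *$K$-basis* if the $y_i$ with $i\in B$ form a basis of the span, and every $y_j$ can be written as

$$y_j=\sum_{i\in B}c_iy_i\quad\text{with}\quad\sum_i|c_i|\le K.$$

By Cramer's rule, a basis of maximum volume has all $|c_i|\le1$, and so is an $r$-basis. This is the barycentric spanner of [AK08]. We will find a $9r$-basis with $O(m^{1+\epsilon})$ scalar steps.

We will twice need to solve a feasible public system of inequalities $u_j\ge\theta u_i$, with $\theta\ge 0$, in positive unknowns. The multiplicative form of the Bellman–Ford algorithm does this in polynomial time.

### 3.1 Comparing ratios

The first lemma answers polynomially many questions about the weights with a nearly linear number of steps. Its sampling argument is the one used for minimum spanning trees in [KKT95].

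**Lemma 3.1** *Let $E$ be a public list of triples $(j,k,\theta)$, with $j\ne k$ and $\theta>0$. There is a procedure with $O(m\log^3(m+|E|))$ scalar steps, and polynomial public time, that either reports the sign of $w_j-\theta w_k$ for every triple or reports failure. It fails with probability at most $1/16$.*

**Proof:** Regard $e=(j,k,\theta)$ as an edge of a multigraph on $\{1,\dots,m\}$, and put $\lambda_e=\ln(w_j/(\theta w_k))$. We want the signs of the $\lambda_e$. Integer multiples of logarithms can be compared by comparing powers. The multipliers below are $m^{O(1)}$, so each such comparison costs $O(\log m)$ operations by repeated squaring.

The procedure works in rounds. Let $E'$ be the set of edges whose signs are still unknown, and let $q=3m$.

1. Draw $2m$ edges independently and uniformly from $E'$. Find their signs and sort them by $|\lambda_e|$. Publicly, compute a minimum spanning forest $\Phi$ of the sample for these lengths.

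2. If the ends of $e\in E'$ are joined by a path $\Phi_e$ in $\Phi$, then the logarithms of the weights telescope, giving
$$\lambda_e=\gamma_e+\sum_{g\in\Phi_e}\pm\lambda_g.\tag{2}$$
The signs in this formula and the number $\exp(\gamma_e)$ are public. Publicly sort all the numbers $(q/i)|\gamma_e|$, for $1\le i\le mq$. Locate each $|\lambda_g|$, $g\in\Phi$, in this list by binary search.

3. List the nonzero $|\lambda_g|$, $g\in\Phi$, in decreasing order. By binary search, find the ratio of each to its predecessor, to within an additive $1/(mq)$.

Now consider an edge $e$ as in (2), and let $\Lambda=\max_{g\in\Phi_e}|\lambda_g|$. If $\Lambda=0$ or $|\gamma_e|\ge m\Lambda$, then $\lambda_e$ has the sign of $\gamma_e$. The public part can recognize both cases.

Otherwise, step 2 gives $\gamma_e/\Lambda$ to within $1/q$. Each nonzero $|\lambda_g|/\Lambda$ is a product of fewer than $m$ ratios from step 3. These ratios lie in $[0,1]$, so the product is also known to within $1/q$. Hence (2) gives an estimate of $\lambda_e/\Lambda$ with error at most $m/q=1/3$. If the estimate exceeds $1/3$ in absolute value, report its sign. The report is correct, and it is made whenever $|\lambda_e|\ge\Lambda$.

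Say that $e$ is *covered* if its ends are joined by a path of sampled edges, each of length at most $|\lambda_e|$. The path $\Phi_e$ then has this property too, so the sign of $e$ is reported.

Among $2m+1$ independent draws, a draw that is not covered by the others belongs to every minimum spanning forest. There are at most $m-1$ such draws. By symmetry, a random edge of $E'$ is uncovered with probability less than $1/2$.

So each round at least halves the expected size of $E'$. After $\lceil\log_2(16|E|)\rceil$ rounds, $E'$ is nonempty with probability at most $1/16$. Each round takes $O(m\log^2(m+|E|))$ scalar steps. ∎

### 3.2 A rough basis

The next lemma concerns public vectors only. It is a determinant analogue of Forster's scaling [For02].

**Lemma 3.2** *Suppose $p_1,\dots,p_m$ span $\mathbb R^r$, and every subspace $W$ contains at most $\rho\dim W$ of them, where $\rho=m/r$. In expected time $2^{O(m\log m)}$ one can find positive numbers $\kappa_j$ and a family $\mathcal B$ of bases such that:*

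*(a) for every $B\in\mathcal B$, every $p_j/\kappa_j$ is a combination of the $p_i/\kappa_i$, $i\in B$, with coefficients in $[-1,1]$;*

*(b) for every set $U$ of indices, some $B\in\mathcal B$ has $|B\cap U|\ge|U|/\rho$.*

**Proof:** By Edmonds' theorem [Edm71], the convex hull of the indicator vectors of bases consists of the nonnegative vectors with sum $r$ whose sum on each index set is at most the rank of that set. By hypothesis, the constant vector $1/\rho$ belongs to it. So the linear program

$$\max\sum_B\xi_B\ln|\det B|\quad\text{subject to}\quad \xi\ge0,\quad \sum_{B\ni j}\xi_B=1/\rho\ \text{ for all }j$$

is feasible. Its feasible points are probability distributions on bases, so it has an optimum. Its dual is

$$\min\sum_j\alpha_j/\rho\quad\text{subject to}\quad\sum_{j\in B}\alpha_j\ge\ln|\det B|\ \text{ for all bases }B.$$

Let $\alpha$ be optimal, and let $\mathcal B$ consist of the bases whose constraints are tight. An optimal $\xi$ is supported on $\mathcal B$, and under it the mean of $|B\cap U|$ is $|U|/\rho$. This proves (b). With $\kappa_j=\exp(\alpha_j)$, every member of $\mathcal B$ has maximum volume among bases of the vectors $p_j/\kappa_j$. Cramer's rule gives (a).

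To compute $\mathcal B$, solve the dual by Theorem 2.2. It has $m$ variables and at most $2^m$ constraints, and each subproblem can be solved by trying all $2^{O(m\log m)}$ candidate vertices. Since the constraint matrix has entries 0 and 1, every number tested is a rational combination of $\Omega$ and $O(m)$ of the numbers $\ln|\det B|$, with coefficients of $m^{O(1)}$ bits. If the coefficient of $\Omega$ is zero, the sign is found by clearing denominators and comparing two products of powers. This takes $m^{O(1)}$ operations.

Once $\mathcal B$ is known, (a) is a feasible system of inequalities $\kappa_j\ge\theta\kappa_i$. Solving it gives suitable $\kappa_j$ without computing exponentials. ∎

Fix an integer $\beta\ge2$. The procedure $\mathrm{Rough}_h$ takes vectors spanning a space $V$ of dimension at most $\beta^h$. It can be viewed as a blocked version of the greedy algorithm for valuated matroids [DW90].

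If $h=0$, the dimension is at most one. The procedure returns the index of a longest $y_j$, or the empty set if $V=0$.

If $h\ge1$, it repeats the following *phase* until $V=0$. Here $p_j$ and $y_j$ stand for their images in the current space $V$.

1. Among the proper subspaces $L$ of $V$ spanned by some of the $p_j$, including $L=0$, choose one minimizing
$$\rho=\frac{|\{j:p_j\notin L\}|}{\dim(V/L)}.$$
Let $S=\{j:p_j\notin L\}$.

2. Apply Lemma 3.2 to the images in $V/L$ of the $p_j$, $j\in S$, obtaining $\kappa$ and $\mathcal B$.

3. Let $k=\lceil\dim(V/L)/\beta\rceil$. Sort the numbers $\kappa_jw_j$, $j\in S$, and let $U$ index the largest $\lceil\rho k\rceil$ of them.

4. Choose $B^*\in\mathcal B$ and $I\subseteq B^*\cap U$ with $|I|=k$. Let $\pi$ be the quotient map on $V$ whose kernel is spanned by $L$ and the $p_i$, $i\in B^*\setminus I$. Its image has dimension $k$.

5. Apply $\mathrm{Rough}_{h-1}$ to the vectors $\pi(p_j)$, $j\in U$, with the same weights, obtaining $B_1$. Add $B_1$ to the output, and replace $V$ by $V/\operatorname{span}\{p_i:i\in B_1\}$.

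Apart from the recursive call, only step 3 uses private data.

**Lemma 3.3** *For fixed $h$, $\mathrm{Rough}_h$ returns a $K$-basis with $1+K\le2^{(h+1)r}$. It takes $O(m\beta\log^{h+1}(2m))$ scalar steps and $2^{O(m\log m)}$ expected public time.*

**Proof:** We first check that a phase is well defined. Let $W$ be a proper subspace of $V/L$ spanned by some of the images. By the choice of $L$, at least $\rho(\dim(V/L)-\dim W)$ members of $S$ have images outside $W$. Since $|S|=\rho\dim(V/L)$, at most $\rho\dim W$ have images inside it. So Lemma 3.2 applies. Also $\lceil\rho k\rceil\le|S|$, and part (b) of that lemma supplies $B^*$ and $I$.

The bound on $K$ is proved by induction on $h$, and it is clear for $h=0$. In a phase, $B_1$ is a $K'$-basis for the $\pi(y_j)$, $j\in U$, with $1+K'\le2^{hk}$. For $j\in S\setminus U$, Lemma 3.2(a) gives

$$\pi(y_j)=\sum_{i\in I}t_i\,\frac{\kappa_jw_j}{\kappa_iw_i}\,\pi(y_i),\qquad |t_i|\le1.$$

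Each fraction is at most one, because $I\subseteq U$. For $j\notin S$ we have $\pi(y_j)=0$. So $B_1$ is a $K_1$-basis for *all* the $\pi(y_j)$, where $K_1=kK'$, and $1+K_1\le2^{(h+1)k}$.

Suppose the later phases return a $K_2$-basis $B_2$ in the new quotient space. Write

$$y_j=\sum_{i\in B_2}c_iy_i+\sum_{i\in B_1}c'_iy_i,\qquad\|c\|_1\le K_2.$$

Applying $\pi$ shows that $\|c'\|_1\le K_1(1+K_2)$. Hence $B_1\cup B_2$ is a $K$-basis with $1+K\le(1+K_1)(1+K_2)$. The values of $k$ sum to $r$ over the phases, which proves the bound on $K$.

For the cost, comparison with $L=0$ gives $1\le\rho\le m/\dim V$. A phase reduces $\dim V$ by $k$, so

$$\sum_{\text{phases}}\rho k\le m\sum_{i=1}^r\frac1i=O(m\log(2m)).$$

A phase sorts at most $\beta\rho k$ numbers and makes a recursive call on at most $2\rho k$ vectors. If $c_h$ bounds the number of scalar steps per vector, on inputs with at most $m$ vectors, we can therefore take $c_0=O(1)$ and

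$$c_h=O(\log(2m))\,\big(\beta\log(2m)+c_{h-1}\big).$$

This gives the claimed count. There are at most $hr$ phases in the whole recursion, each with $2^{O(m\log m)}$ expected public time. ∎

### 3.3 A good basis

The coefficients for a rough basis may be exponentially large. However, their logarithms are bounded above by a polynomial, so Lemma 3.1 can estimate all the coefficients that matter.

**Theorem 3.4** *There is a procedure with $O(m^{1+\epsilon})$ scalar steps, and $2^{O(m\log m)}$ expected public time, that returns a $9r$-basis or reports failure. It fails with probability at most $1/16$.*

**Proof:** Assume $r\ge1$. Run $\mathrm{Rough}_h$ with $h=\lceil2/\epsilon\rceil$ and $\beta=\max(2,\lceil m^{\epsilon/2}\rceil)$. This takes $O(m^{1+\epsilon})$ scalar steps and gives a $K$-basis $B_0$ with $K=2^{O(m)}$.

Write $p_j=\sum_{i\in B_0}T_{ji}p_i$. For a positive vector $u$, let $Y(u)$ be the $m\times r$ matrix with entries $T_{ji}u_j/u_i$. Its rows are the coordinates of the vectors $u_jp_j$ in the basis $(u_ip_i)_{i\in B_0}$. In particular, its rows indexed by $B_0$ form the identity matrix.

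Put $\tau=1/(6r^2)$. Use Lemma 3.1 to compare each nonzero $|Y(w)_{ji}|$, $j\notin B_0$, with the numbers

$$\tau,\quad\tau(1+1/m),\quad\tau(1+1/m)^2,\ \dots,$$

up to the first that exceeds $K$. There are $m^{O(1)}$ comparisons. Publicly find a positive vector $\hat w$ satisfying the non-strict versions of all their outcomes; such a vector exists because $w$ is one. Let $\hat Y=Y(\hat w)$, and return a set $B$ of $r$ rows maximizing $|\det\hat Y_B|$.

To analyze $B$, join $j$ and $i$ by an edge when $|Y(w)_{ji}|>\tau$. The ratio $\hat w_j/w_j$ changes by a factor of at most $1+1/m$ along an edge, and so by a factor less than $3$ within a connected component. Rescale $\hat w$ separately on each component to obtain $w'$ with $w\le w'\le3w$, and put $Y'=Y(w')$.

Entries of $Y'$ and $\hat Y$ whose indices lie in the same component are equal. The other entries have matching signs, and absolute values at most $3\tau$. So every entry of $R=Y'-\hat Y$ has absolute value at most $3\tau$.

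Let $\|\cdot\|$ denote the largest ℓ₁ norm of a row. By Cramer's rule, the entries of $\hat Y\hat Y_B^{-1}$ lie in $[-1,1]$. Since $\hat Y$ contains the identity, so do the entries of $\hat Y_B^{-1}$. Therefore $\|\hat Y\hat Y_B^{-1}\|\le r$ and $\|R\hat Y_B^{-1}\|\le3\tau r^2=1/2$. It follows that $Y'_B$ is invertible, and

$$\big\|Y'(Y'_B)^{-1}\big\|=\Big\|\big(\hat Y\hat Y_B^{-1}+R\hat Y_B^{-1}\big)\big(\mathrm{Id}+R_B\hat Y_B^{-1}\big)^{-1}\Big\|\le2r+1.$$

So $B$ is a $(2r+1)$-basis for the weights $w'$. Changing the weights to $w$ multiplies each coefficient by at most $3$, and $3(2r+1)\le9r$. ∎

## 4 A Point Location Algorithm

Let $a$ be a private $s$-vector, and let $P$ be a public list of $s$-vectors with a probability distribution $\mu$. A procedure *resolves* $p\in P$ if it outputs the sign of $a\cdot p$, which may be zero. Resolved signs are always correct.

### 4.1 One round

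Put $m=8s$, $q=20s^3$, and $J=8s^2q$. A round has the following steps, and it ends early if a subroutine reports failure.

1. Draw $p_1,\dots,p_m$ independently from $\mu$. Compute all $v_j=a\cdot p_j$ with one product, and find their signs.

2. Let $Z$ be the span of the $p_j$ with $v_j=0$. Resolve every $p\in P\cap Z$ as zero. From now on work modulo $Z$, on which $a$ vanishes.

3. Apply Theorem 3.4 to the remaining $p_j$, with weights $w_j=1/|v_j|$, obtaining $B$. (The input may be padded with zero vectors to length $m$.) For every $p\in P$ in their span, publicly write $p=\sum_{j\in B}c_jp_j$. Thus $a\cdot p=\sum_jc_jv_j$.

4. For distinct $j,k\in B$ and $1\le i\le q$, define
$$\theta_{jki}(p)=\frac{i\,|c_k|}{q\,|c_j|}$$
for those $p$ with $c_jc_k\ne0$. Choose at most $J$ quantiles of $\theta_{jki}$ under $\mu$, so that any interval containing none of them has mass at most $1/J$. With one call to Lemma 3.1, compare every ratio $|v_j|/|v_k|$ with all of its chosen quantiles.

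5. Suppose that for some $p\notin Z$ in the span, these outcomes decide all comparisons of $|c_jv_j|$ with $(i/q)|c_kv_k|$. The case $i=q$ identifies a largest term $|c_kv_k|$. The other comparisons then give an estimate of $(a\cdot p)/|c_kv_k|$ with error at most $s/q$. If the estimate exceeds $s/q$ in absolute value, resolve $p$ with its sign.

Step 5 is entirely public. A round takes one product and $O(s^{1+\epsilon})$ scalar steps, whatever the size of $P$. Its expected public time is $2^{O(s\log (2s))}|P|^{O(1)}$.

### 4.2 Analysis of the rounds

**Lemma 4.1** *For every $a$, the expected $\mu$-mass left unresolved by a round is at most $1/2$.*

**Proof:** Call $p$ *good* if either $p\in Z$, or $a\cdot p\ne0$ and, modulo $Z$, the vector $p/|a\cdot p|$ is a combination of at most $s$ of the $p_j/|v_j|$ with coefficients in $[-1,1]$.

Consider any $m+1$ vectors. From those orthogonal to $a$, choose a basis of their span. Scale each of the others by $1/|a\cdot p|$, and among these choose a basis of maximum volume modulo that span. At most $s$ vectors are chosen in all. Each vector not chosen is good with respect to the other $m$. By symmetry, a fresh draw from $\mu$ fails to be good with probability at most $s/(m+1)<1/8$.

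The two subroutines fail with total probability at most $1/8$. Suppose that they succeed. The comparison of $|v_j|/|v_k|$ with $\theta_{jki}(p)$ is then decided, unless both numbers lie in the same open gap between chosen quantiles. So the mass of the vectors $p$ with an undecided comparison is at most $s^2q/J=1/8$.

Finally, let $p\notin Z$ be good, with all its comparisons decided. Since $B$ is a $9s$-basis,

$$\sum_{j\in B}|c_jv_j|\le9s^2\,|a\cdot p|.$$

The number estimated in step 5 therefore has absolute value at least $1/(9s^2)>2s/q$, and $p$ is resolved. The expected unresolved mass is at most $3/8$. ∎

**Theorem 4.2** *Given $P$, $\mu$, an integer $\ell\ge1$, and $n$ vectors in $\mathbb R^s$, in expected time*

$$O(n\ell s^{1+\epsilon})+2^{O(\ell s^{1+\epsilon})}|P|^{O(1)}$$

*one can divide the vectors into $2^{O(\ell s^{1+\epsilon})}$ groups, each with a list of resolved signs valid for all its members. For each input vector, the expected $\mu$-mass left unresolved is at most $2^{-\ell}$.*

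**Proof:** Perform $\ell$ rounds, each with $\mu$ conditioned on the vectors not yet resolved, stopping if their mass is zero. Apply Lemma 4.1 to each round, and Lemma 2.3 to the whole procedure. ∎

**Corollary 4.3** *Given $N\ge2$ hyperplanes and $n$ points in $\mathbb R^d$, each point can be given a pointer to its sign vector in total expected time*

$$O(nd^{1+\epsilon}\log N)+N^{O(d^{1+\epsilon})}.$$

**Proof:** Use homogeneous coordinates, the uniform distribution, and $\ell=\lceil2\log_2N\rceil$. A point has an unresolved hyperplane with probability at most $1/N$. In that case, compute its sign vector directly in $O(Nd)$ time. ∎

For $N\ge d^2$, a generic arrangement has $N^{\Omega(d)}$ cells, so $\Omega(d\log N)$ comparisons per point are necessary. The first term is thus optimal up to the factor $d^\epsilon$.

## 5 An Exact Algorithm

Put $D=d+2$. In this section the rows are nonzero vectors $a_1,\dots,a_n\in\mathbb R^D$, and $a_i$ has $s_i$ nonzero entries. We write $F$ for a sufficiently large quantity of the form $2^{O(D^{1+\epsilon}\log D)}$.

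### 5.1 Grouping the rows

Theorem 4.2 resolves most vectors of $P$ for each row. Reweighting turns this into a guarantee that each vector of $P$ is resolved for most rows.

**Lemma 5.1** *Let $|P|=2^{O(D\log D)}$, and let $\delta=2^{-\ell}$ with $1\le \ell=O(\log D)$. In expected time $O(\log D\sum_is_i^{1+\epsilon})+F$, one can divide the rows into at most $F$ groups, each with a common list of resolved signs, so that every $p\in P$ is unresolved for at most $5\delta n$ rows.*

**Proof:** Let $T=\lceil\log_2(2|P|)/\delta\rceil$. If $n<T$, compute all signs directly. Otherwise, split the rows into $T$ batches of size at most $\nu=\lceil n/T\rceil\le2n/T$. Give each $p\in P$ an initial weight of one.

Process the batches in order, with $\mu$ proportional to the current weights. Split the batch into at most $2^D$ classes according to the supports of its rows. Apply Theorem 4.2 to each class, using only the coordinates in its support. Then multiply the weight of each $p$ by $1+u(p)$, where $\nu\, u(p)$ is the number of rows of the batch for which $p$ is unresolved. These counts are obtained from the sizes of the groups.

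Each batch multiplies the expected total weight by at most $1+\delta$. So with probability at least $1/2$, the final total is at most $2|P|e^{\delta T}$. Since $1+u\ge2^u$ on $[0,1]$, every $p$ then satisfies

$$\sum_{\text{batches}}u(p)\le\log_2(2|P|)+\delta T\log_2e\le\tfrac52\,\delta T.$$

Multiplying by $\nu$ gives the bound $5\delta n$. Check this bound, and start again if it fails.

Using a trie, row $i$ is placed in its class in $O(s_i\log D)$ time. Theorem 4.2 charges it $O(\ell s_i^{1+\epsilon})$. The remaining work, over all batches and classes, is at most $F$. ∎

Say that a group is *linear* on a cone $\Delta$ if it has been assigned a sign $\sigma\in\{-1,1\}$ such that $|a\cdot z|=\sigma\,a\cdot z$ for every row $a$ of the group and every $z\in\Delta$.

**Lemma 5.2** *Fix $c\ge1$. In expected time $O(\log D\sum_is_i^{1+\epsilon})+F$, one can divide the rows into at most $F$ groups, and cover $\mathbb R^D$ by $2^{O(cD\log D)}$ simplicial cones, so that for each cone, the groups not linear on it contain at most $n/D^c$ rows in all.*

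**Proof:** Let $\delta$ be the largest power of two that is at most $D^{-c-2}/6$. The ranges $\{a:(a\cdot p)(a\cdot p')<0\}$, for $p,p'\in\mathbb R^D$, have VC-dimension $O(D)$. By the theorem of Haussler and Welzl [HW87], with probability at least $1/2$ a random sample of $O((D/\delta)\log(D/\delta))$ rows meets every such range containing more than $\delta n$ rows.

Construct the arrangement of the hyperplanes $a\cdot z=0$ for the sampled rows, together with the $D$ coordinate hyperplanes. The closure of each face is a pointed cone. Let $P$ contain one relative interior point of each nonzero face.

For each maximal chain of nonzero faces, take the cone generated by the corresponding $D$ points of $P$. These simplicial cones form a barycentric subdivision of the arrangement, and so cover $\mathbb R^D$. With $m$ hyperplanes there are $m^{O(D)}$ faces, each with at most $m$ facets. So the size of $P$, the number of cones, and the construction time are all $m^{O(D)}=2^{O(cD\log D)}$.

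Apply Lemma 5.1. Declare a group linear on a cone if all the cone's generators are resolved for that group, and no two of them have strictly opposite signs.

For a given cone, the first condition excludes at most $5\delta nD$ rows. The generators lie in one closed cell of the arrangement, so no sampled row has opposite signs on two of them. If the sample has the property above, the second condition therefore excludes at most $\delta nD^2$ more rows. The total is at most $6D^2\delta n\le n/D^c$. Check the totals, and start again if necessary. ∎

### 5.2 The recursion

Add a variable $t$ to (1), and put $z=(x,t,1)\in\mathbb R^D$. A *constraint* is an inequality

$$G(z)=g\cdot z+\sum_{a\in S}|a\cdot z|\le0,\tag{3}$$

where $S$ is a list of rows. Its solution set is closed and convex.

Problem (1) asks us to minimize $\psi=\varphi(x)+t$ subject to just two such constraints:

$$\|Ax-b\|_1-t\le0,\qquad\sum_i\big(|(Cx-f)_i|+(Cx-f)_i\big)\le0.$$

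The recursive algorithm takes at most $6D^2$ constraints $G_j$ of the form (3), with $n$ rows in all, counted with multiplicity. It returns their optimum in the sense of Theorem 2.2. The constant $c$ is chosen in the analysis.

**Small problems.** If $n\le D^c$, enumerate the cells of the arrangement of the rows. On the closure of a cell, the constraints and the bounding box define a polytope with $D^{O(1)}$ inequalities. For each flat obtained by making at most $D-1$ of these tight, compute the minimizer of $\psi$ on the flat, if there is a unique one. Return the best feasible point found, or "infeasible" if there is none. This takes $2^{O(D\log D)}$ time, and the points are affine in $\Omega$.

The optimum is among these points. Indeed, it minimizes $\psi$ on the flat of its tight inequalities. If that minimizer were not unique, we could move along a line of minimizers to a lexicographically smaller feasible point.

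**Large problems.** Otherwise, apply Lemma 5.2. Split the groups further so that each belongs to a single constraint, and compute the sum $a_\Gamma$ of the rows of each group $\Gamma$. For each constraint $j$ and cone $\Delta$, define

$$G_{j,\Delta}(z)=\Big(g_j+\sum_{\Gamma\text{ linear on }\Delta}\sigma_{\Gamma,\Delta}\,a_\Gamma\Big)\cdot z\ +\sum_{\Gamma\text{ not linear on }\Delta}\ \sum_{a\in\Gamma}|a\cdot z|,$$

where $\Gamma$ ranges over the groups of constraint $j$. This function has the form (3), with at most $n/D^c$ rows. It is at most $G_j$ everywhere, and equals $G_j$ on $\Delta$. Hence

$$G_j=\max_\Delta G_{j,\Delta}.\tag{4}$$

Run the algorithm of Theorem 2.2 on the family of constraints $G_{j,\Delta}\le0$, without writing them all out. Its two requests are handled as follows.

1. To solve a subfamily, write out its at most $6D^2$ constraints and make a recursive call.

2. To find the constraints violated at $z$, first find a cone containing $z$ by trying them all. For each group linear on that cone, $\sum_{a\in\Gamma}|a\cdot z|=|a_\Gamma\cdot z|$. For the other groups, compute this sum directly, which involves at most $n/D^c$ rows. These sums and the numbers $a_\Gamma\cdot z$ determine every $G_{j,\Delta}(z)$, in a further $F^{O(1)}$ time.

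**Theorem 5.3** *For every fixed $\epsilon>0$, there is a Las Vegas algorithm that finds an optimal solution of (1), or reports that the problem is infeasible or unbounded, in expected time*

$$O\Big(\log(d+2)\sum_is_i^{1+\epsilon}\Big)+2^{O(d^{1+\epsilon})}.$$

*In particular, expected time $O(Md^\epsilon)+2^{O(d^{1+\epsilon})}$ suffices.*

**Proof:** A call with $n$ rows makes recursive calls with at most $\theta n$ rows each, where $\theta=6D^{2-c}$. By Theorem 2.2 and Lemma 5.2, the expected number of these calls is at most $Q=C_0cD^3$, for an absolute constant $C_0$. Since $D\ge3$, we can choose an absolute constant $c$ so that, for all $D$,

$$Q\sqrt\theta\le\tfrac12\qquad\text{and}\qquad Q\theta D^3\le\tfrac12.$$

In particular $\theta<1$. By (4) and induction on $n$, every call returns the correct optimum.

Apart from its recursive call, an iteration takes $O(\theta nD)+F^{O(1)}$ time. So the top call, excluding recursion, takes expected time

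$$O\Big(\log D\sum_is_i^{1+\epsilon}\Big)+F^{O(1)}.$$

At depth $k\ge1$ the expected number of calls is at most $Q^k$. Each has at most $\theta^kn$ rows, and takes expected time $O(\theta^knD^3)+F^{O(1)}$, excluding recursion. The first terms sum to

$$O\Big(nD^3\sum_{k\ge1}(Q\theta)^k\Big)=O(n).$$

Calls occur at depth $k\ge 1$ only if $\theta^{k-1}n>1$, and then

$$Q^k\le Q\,2^{-(k-1)}\theta^{-(k-1)/2}\le Q\,2^{-(k-1)}\sqrt n.$$

So the expected number of calls is $O(Q\sqrt n)$. The second terms therefore sum to $\sqrt n\,F^{O(1)}$, which is at most $n+F^{O(1)}$.

It remains to remove the bounding box. If the answer is "infeasible," then (1) is infeasible. Otherwise, the answer is a point $z^0+\Omega z^1$. Its objective value is a polynomial in $\Omega$ that is eventually nonincreasing. If this polynomial is not constant, then (1) is unbounded. If it is constant, it is the optimal value. In that case, one pass over the rows finds a value of $\Omega$ beyond which no residual changes sign. Beyond that value both constraints are affine in $\Omega$, so we can choose an $\Omega$ at which the point is feasible, and hence optimal.

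Finally, running the algorithm with $\epsilon/2$ in place of $\epsilon$ absorbs the factor $\log D$ in the exponent of $F$. It also gives the last claim, since $\log D\sum_is_i^{1+\epsilon/2}=O(Md^\epsilon)$. ∎

## 6 Concluding Remarks

The main open question is whether the leading term $nd^{1+\epsilon}$ can be combined with an additive term polynomial in $d$, for exact solutions over the reals. The exponential term here has two sources: the tree of public computations in Lemma 2.3, and the cones of Lemma 5.2. A faster solver for small problems would remove neither.

Fast matrix multiplication is used only for the product in step 1 of a round. With ordinary multiplication, the same algorithm solves (1) with leading term $O(nd^2\log d)$. We do not know whether the coefficient $d^2$ can be beaten without fast multiplication.
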